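\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\title{\bf Streaming Distributional Gradient Temporal-Difference Learning: Global Convergence at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study policy evaluation with a nonlinear model of the return distribution. The convergence theorem of Qu, Mannor and Xu for distributional GTD2 and TDC is local, gives no rate, and needs a nonsingular feature covariance. We construct variants of both algorithms that still read each transition of one Markovian trajectory once, with time per transition and memory linear in the number of parameters. Their estimates approach the \emph{global} minimizers of the distributional projected Bellman error almost surely, even if the covariance is singular. For analytic approximators with a nonsingular or regularized covariance, the estimates converge to a single global minimizer, and the projected gradient is $O(\sqrt{\log\log t/t})$ after $t$ transitions. We prove that no algorithm can improve this rate, including the iterated logarithm. The best earlier rate known to us for online nonlinear gradient TD is $t^{-1/3}$, for stationarity alone and with independent samples.
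\end{abstract}

\section{Introduction}

Most reinforcement learning (RL) methods have to predict, from a stream of transitions, the return of a fixed policy. Temporal-difference (TD) learning does this cheaply, but it can diverge with off-policy data or a nonlinear approximator. The gradient TD algorithms GTD2 and TDC \citep{sutton,maei} restore stability by descending a projected Bellman error.

Distributional RL predicts the law of the return and not only its mean \citep{bellemare}. Qu, Mannor and Xu \citep{qu} brought the two ideas together. They defined the distributional mean squared projected Bellman error (D-MSPBE) through the Cram\'er distance and derived distributional GTD2 and TDC. Their main result (Theorem 2 there) asserts almost sure convergence to local solutions. It assumes finitely many states, a three times continuously differentiable approximator and a nonsingular feature covariance.

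Later work on nonlinear gradient TD counts the samples needed to make the gradient norm at most $\epsilon$. The count is $\tilde O(\epsilon^{-4})$ for TDC with Markovian samples \citep{xu,wang}. With variance reduction and independent samples it is $O(\epsilon^{-3})$ \citep{qiu,luo}; see \citep{wai} for a stored data set. The order $\epsilon^{-3}$ is optimal for generic stochastic gradient methods when the dimension may grow with $1/\epsilon$ \citep{arjevani}. Rates that depend on a {\L}ojasiewicz exponent are known for stochastic gradient descent \citep{tadic}, and for variance-reduced methods under a global Kurdyka--{\L}ojasiewicz inequality \citep{fatkhullin}, which rules out all non-optimal stationary points. Recent papers treat the stability of two-time-scale recursions with Markovian noise \citep{mahadevan} and singular \emph{linear} gradient TD \citep{na}.

\medskip\noindent\textbf{Contributions:} We show that, for a fixed analytic approximator, a streaming algorithm can converge as fast as the sample mean of a coin. The reason is that a recursive gradient estimator can be run at a sample cost proportional to the \emph{distance travelled} by the parameters, and on an analytic objective that distance is bounded independently of the target accuracy. Our results are as follows.
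\begin{itemize}
\item Under the smoothness assumed in \citep{qu}, on a general state space, the estimates approach the global minimizers almost surely and the projected gradient is $\tilde O(t^{-1/3})$.
\item The same algorithm has rate $t^{-1/2+o(1)}$ for $C^\infty$ approximators. For analytic ones it has rate $O(\sqrt{\log\log t/t})$ and converges to a single global minimizer. No convexity, gradient domination or nondegeneracy of stationary points is assumed.
\item With a vanishing ridge term, global convergence holds for the exact D-MSPBE with no assumption on the covariance.
\item The rate $\sqrt{\log\log t/t}$ is optimal, even with unlimited memory and computation.
\end{itemize}
Remarks: The results concern modified algorithms and a convex constraint set. The constants depend on the problem, and both they and the time needed to find the best basin may be exponential in the number of parameters. There is thus no conflict with \citep{arjevani}.

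\section{Problem setting and preliminaries}

Fix a policy in a Markov decision process with a measurable state space $\mathcal S$ and discount factor $\gamma\in(0,1)$. We observe transitions $o_t=(s_t,r_t,s_t')$.

\begin{assumption}\label{as:chain}
The sequence $(o_t)$ is a Markov chain with kernel $P$, invariant law $\nu$ and arbitrary initial law. There is $\tau<\infty$ such that $|\sum_{j=1}^n(P^j\psi(o)-\nu\psi)|\le\tau\sup|\psi|$ for all $n$, all $o$ and all bounded measurable $\psi$.
\end{assumption}

This holds for independent samples, uniformly ergodic chains and all finite irreducible chains. In this section and the next, $\E$ is the expectation over $o\sim\nu$.

\subsection{The D-MSPBE}

The return from $s$ is modeled by a distribution on atoms $z_1<\dots<z_m$, with distribution function $F_\theta(s,\cdot)$. The parameter lies in a compact convex set $C\subset\R^d$ with nonempty interior, and $\Gamma$ is the Euclidean projection onto $C$.

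\begin{assumption}\label{as:smooth}
On a neighborhood of $C$, the maps $\theta\mapsto F_\theta(s,z_j)$ are $C^3$, and their derivatives up to order three are bounded uniformly in $(s,j)$.
\end{assumption}

We call the model \emph{smooth} if $C$ is semialgebraic (a ball or a box, say) and Assumption~\ref{as:smooth} holds for derivatives of every order. We call it \emph{analytic} if $C$ is semialgebraic and these maps have uniformly bounded holomorphic extensions to a common complex neighborhood of $C$. Networks with bounded inputs, tanh, sigmoid or softplus units and a softmax output give analytic models.

Following \citep{qu}, put $\phi_j=\nabla_\theta F_\theta(s,z_j)$ and $\delta_j=F_\theta(s',\frac{z_j-r}{\gamma})-F_\theta(s,z_j)$. The first term of $\delta_j$ is either $0$ or $F_\theta(s',z_i)$ for an index $i$ that does not depend on $\theta$, so it is as regular as the model. Define
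\[
A_\theta=\E\sum_{j=1}^m\phi_j\phi_j^T,\qquad b_\theta=\E\sum_{j=1}^m\delta_j\phi_j,
\]
and, for $\lambda\ge0$,
\begin{equation}\label{eq:J}
J_\lambda(\theta)=\sup_{w\in\R^d}\big\{2b_\theta^Tw-w^T(A_\theta+\lambda I)w\big\}.
\end{equation}
The D-MSPBE is $J_0$. It is the squared norm of the projection of the Bellman residual onto the tangent space of the model, and equals $b_\theta^TA_\theta^{-1}b_\theta$ when $A_\theta$ is invertible. Since $|\delta_j|\le1$, we have $0\le J_\lambda\le J_0\le m$. All $J_\lambda$ vanish exactly at the TD fixed points, where $b_\theta=0$. Ridge terms of this kind appear in \citep{ghiassian,na}.

\begin{assumption}\label{as:ns}
There is $\mu>0$ with $A_\theta+\lambda I\succeq\mu I$ for all $\theta\in C$.
\end{assumption}

For $\lambda=0$ this is the assumption of \citep{qu}. It fails for any softmax layer with free biases, because a common shift of the biases does not change $F_\theta$. For $\lambda>0$ it always holds. Theorem~\ref{th:sing} below does without it.

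\subsection{Gradient TD directions}

Under Assumption~\ref{as:ns}, write $U=\frac12J_\lambda$, $U^*=\min_CU$ and $w(\theta)=(A_\theta+\lambda I)^{-1}b_\theta$. Let
\[
\ell(\theta,w,o)=\sum_{j=1}^m\Big(\delta_j\phi_j^Tw-\tfrac12(\phi_j^Tw)^2\Big)-\tfrac\lambda2\|w\|^2,
\]
and put $f=\nabla_w\ell$ and $g=-\nabla_\theta\ell+\iota f$, with $\iota\in\{0,1\}$. When $\lambda=0$, $f$ is the direction of the $w$-update in \citep{qu}, and $g$ is the direction of the $\theta$-update of distributional GTD2 ($\iota=0$) or distributional TDC ($\iota=1$). We treat both together. Let $H=(g,f,\ell)$, and let a bar denote the expectation over $o$. Differentiating \eqref{eq:J} gives
\begin{equation}\label{eq:mean}
\begin{gathered}
\bar f(\theta,w)=(A_\theta+\lambda I)(w(\theta)-w),\\
\bar g(\theta,w(\theta))=-\nabla U(\theta),\qquad \bar\ell(\theta,w(\theta))=U(\theta).
\end{gathered}
\end{equation}
Stationarity is measured by
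\[
\sigma(\theta)=\dist\big(-\nabla U(\theta),N_C(\theta)\big),
\]
where $N_C$ is the normal cone. This is the norm of the right-hand side of the projected ODE in \citep{qu}. In the interior of $C$ it equals $\|\nabla U(\theta)\|$.

Let $R=\max_C\|w(\theta)\|$ and $X=C\times\{\|w\|\le2R+1\}$. Fix $K_0\ge1$ that bounds $\tau$, $1/\mu$, $R$, $\max_C\|A_\theta+\lambda I\|$, the Lipschitz constant of $w(\cdot)$, and the supremum and Lipschitz constant of $H(\cdot,\cdot,o)$ on $X$ for every $o$. By \eqref{eq:mean}, $U$ and $\|\nabla U\|$ are at most $K_0$, and $\nabla U$ is $2K_0^2$-Lipschitz. Set $\kappa_*=2000K_0^4$.

\section{Streaming distributional GTD2 and TDC}

The method has one tuning sequence.

\begin{assumption}\label{as:k}
The sequence $\kappa_i\ge1$ is nondecreasing, $\kappa_i=O(\log i)$, and $\kappa_i\ge\kappa_*$ for all large $i$.
\end{assumption}

A large enough constant is admissible. So is a sequence that tends to infinity arbitrarily slowly, and this choice needs no knowledge of the problem.

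Algorithm~\ref{alg:d} maintains an estimate $v=(v_g,v_f,v_\ell)$ of $\bar H(\theta,w)$ and descends until its steps are comparable to the noise. Algorithm~\ref{alg:m} calls it with increasing accuracy.

\begin{algorithm}[h]
\caption{$\mathrm{Descend}(\theta,N,i_0)$}\label{alg:d}
\begin{algorithmic}
\FOR{cycles $i=i_0,i_0+1,\dots$}
\STATE $\kappa=\kappa_i$, \ $\varepsilon=\kappa^3\sqrt{(\log i)/N}$, \ $w=0$, \ $\mathrm{len}=0$.
\STATE $v=$ average of $H(\theta,w,o)$ over the next $N$ transitions.
\LOOP
\STATE $\theta'=\Gamma(\theta+v_g/\kappa)$, \ $q=\kappa\|\theta'-\theta\|$.
\IF{$\|v_f\|>\max(q,\varepsilon)/\kappa$}
\STATE $(\theta^+,w^+)=(\theta,w+v_f/\kappa)$. \quad ($w$-step)
\ELSIF{$q>\varepsilon$}
\STATE $(\theta^+,w^+)=(\theta',w)$. \quad ($\theta$-step)
\ELSE
\STATE \textbf{return} $(\theta',v_\ell)$.
\ENDIF
\STATE $l=\|(\theta^+,w^+)-(\theta,w)\|$, \ $\mathrm{len}\leftarrow\mathrm{len}+l$.
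\STATE If $\mathrm{len}>\kappa$, set $\theta\leftarrow\theta^+$ and begin the next cycle.
\STATE Add to $v$ the average of $H(\theta^+,w^+,o)-H(\theta,w,o)$ over the next $\lceil Nl\rceil$ transitions.
\STATE $(\theta,w)\leftarrow(\theta^+,w^+)$.
\ENDLOOP
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Streaming distributional GTD2 ($\iota=0$) and TDC ($\iota=1$)}\label{alg:m}
\begin{algorithmic}
\STATE \textbf{Input:} $\theta\in C$ and the sequence $(\kappa_i)$.
\FOR{stages $k=3,4,\dots$}
\STATE $(\theta,\hat U)\leftarrow\mathrm{Descend}(\theta,8^k,k)$. \quad (main call)
\STATE Publish $\theta^k=\theta$.
\FOR{$2^k$ restarts}
\STATE Draw $\zeta$ uniformly from $C$, and let $(\zeta',\hat U')=\mathrm{Descend}(\zeta,2^k,2^k)$.
\STATE If $\hat U'<\hat U-2^{-k/4}$, set $(\theta,\hat U)\leftarrow(\zeta',\hat U')$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The estimate $\theta_t$ is the point published most recently when $t$ transitions have been read, counting those used by the restarts. We add three comments on the design.

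(1). Each transition is used for at most two evaluations of $H$ and then discarded. Apart from counters, only a fixed number of vectors of size $O(d)$ is stored. For a ball or a box, the cost per transition has the same order as in \citep{qu}.

(2). The test on $\|v_f\|$ replaces the two time scales. It lets $\theta$ move only when $w$ is accurate enough for the move to lower $U$. As a result, the length of the path of $w$ is controlled by that of $\theta$.

(3). The recursive estimator and its periodic refresh come from SARAH and SPIDER \citep{nguyen,fang}, and batch sizes that depend on the step appear in \citep{arjevani2}. The restarts are the classical multistart method \citep{rinnooy}. They are needed only for global optimality, and the bounds on $\sigma(\theta_t)$ below also hold without them.

\section{Convergence analysis}

For an analytic model there are $\vartheta\in[\frac12,1)$ and $K,\Delta_0>0$ such that
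\begin{equation}\label{eq:loj}
U(\theta)-U^*\le K\sigma(\theta)^{1/\vartheta}\quad\text{whenever }\theta\in C\text{ and }U(\theta)\le U^*+\Delta_0;
\end{equation}
see Appendix~\ref{app:len}. One can take $\vartheta=\frac12$ if the global minimizers are interior and have positive definite Hessians. The algorithm does not use $\vartheta$. All proofs are in the appendix.

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:chain}--\ref{as:k}, Algorithm~\ref{alg:m} has the following properties with probability one.
\begin{enumerate}
\item[(a)] $\dist(\theta_t,\arg\min_CJ_\lambda)\to0$, and $\sigma(\theta_t)=O(\kappa_t^3\,t^{-1/3}\sqrt{\log t})$.
\item[(b)] If the model is smooth, then $\sigma(\theta_t)=O(t^{-1/2+\eta})$ for every $\eta>0$.
\item[(c)] If the model is analytic, then $\theta_t$ converges to a point $\theta_\infty\in\arg\min_CJ_\lambda$. With $\rho_t=\kappa_t^3\sqrt{(\log\log t)/t}$,
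\begin{gather*}
\sigma(\theta_t)=O(\rho_t),\qquad J_\lambda(\theta_t)-\min_CJ_\lambda=O\big(\rho_t^{1/\vartheta}\big),\\
\|\theta_t-\theta_\infty\|=O\big(\rho_t^{(1-\vartheta)/\vartheta}\big).
\end{gather*}
\end{enumerate}
\end{theorem}

Constant $\kappa_i$ gives $\sigma(\theta_t)=O(\sqrt{\log\log t/t})$, however degenerate the stationary points are. If no bound on $K_0$ is available, the price is a factor that grows as slowly as we please.

The theorem rests on a finite-sample bound for one call. Let $\Lambda$ be the total length of the $\theta$-steps of the call, and let $\varepsilon$ be the threshold of its last cycle.

\begin{proposition}\label{pr:call}
Under Assumptions \ref{as:chain}--\ref{as:k}, every call $\mathrm{Descend}(\theta_0,N,i_0)$ with $i_0\ge3$ almost surely returns a pair $(\hat\theta,\hat U)$. Put $\Delta=U(\theta_0)-U^*$. If $\kappa_{i_0}\ge\kappa_*$, then with probability at least $1-i_0^{-3}$, conditionally on the past:
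\begin{enumerate}
\item[(i)] $\sigma(\hat\theta)\le2\varepsilon$, \ $|\hat U-U(\hat\theta)|\le\varepsilon$, \ $U(\hat\theta)\le U(\theta_0)+\varepsilon$ \ and \ $\|\hat\theta-\theta_0\|\le\Lambda+\varepsilon$.
\item[(ii)] The call has at most $1+\Lambda$ cycles and reads at most $22K_0^3N(1+\Lambda)$ transitions.
\item[(iii)] $\Lambda\le2K_0\sqrt N$. For a smooth model, $\Lambda\le K_\eta N^\eta$ for every $\eta>0$. For an analytic model, $\Lambda\le K$, and $\Lambda\le K\Delta^{1-\vartheta}$ if $\Delta\le\Delta_0$.
\end{enumerate}
The constants $K$ and $K_\eta$ do not depend on $\theta_0$, $N$, $i_0$ or $(\kappa_i)$.
\end{proposition}

In particular, take an analytic model, $\kappa_i=\kappa_*$ and $i_0=\lceil3/\delta\rceil$, where $\delta\le\frac12$. Then $O(\epsilon^{-2}\log(1/\delta))$ streamed Markovian transitions give $\sigma\le\epsilon$ with probability $1-\delta$, against $O(\epsilon^{-3})$ independent ones in \citep{qiu,luo}.

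Next we drop nonsingularity. The D-MSPBE may then be discontinuous, so we make no claim about its gradient.

\begin{theorem}\label{th:sing}
Suppose only Assumptions \ref{as:chain} and \ref{as:smooth}. Run Algorithm~\ref{alg:m} with $\kappa_i=\log i$, and use $\lambda_k=1/\log\log(k+16)$ in stage $k$. Then $J_0$ attains its minimum on $C$, and $\dist(\theta_t,\arg\min_CJ_0)\to0$ almost surely.
\end{theorem}

Finally, the rate in Theorem~\ref{th:main}(c) with constant $\kappa_i$ cannot be improved. The obstruction is the one familiar from sequential testing and time-uniform estimation \citep{farrell,duchi}. We prove the almost sure form that we need.

\begin{theorem}\label{th:low}
There are an analytic model with $d=1$ and two-state problems indexed by $p\in(0,1)$ that satisfy Assumptions \ref{as:chain}--\ref{as:ns} with $\lambda=0$, and for which $J_0(\theta)=(\theta-p)^2$ and $\sigma(\theta)=|\theta-p|$. For any possibly randomized rule that computes $\theta_t$ from the first $t$ transitions, and for Lebesgue-almost every $p\in(\frac13,\frac23)$,
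\[
\limsup_{t\to\infty}\ \sigma(\theta_t)\sqrt{t/\log\log t}\ \ge\ \tfrac1{10}\qquad\text{almost surely.}
\]
\end{theorem}

In this example $\vartheta=\frac12$, and all three bounds of Theorem~\ref{th:main}(c) are matched.

\section{Conclusion and future work}

Distributional gradient TD can be made globally convergent, and for analytic approximators optimal in its rate, while keeping one pass over the data and linear cost. Several questions remain. One is to identify architectures for which the path length $\Lambda$ is polynomial in $d$. Others are to find a rate in Theorem~\ref{th:sing}, to treat distributional Greedy-GQ, and to test the method empirically with less conservative constants.

\appendix

\section{Proof of Proposition \ref{pr:call}}

\subsection{One cycle}

Call a cycle \emph{good} if $\kappa\ge\kappa_*$ and
\begin{equation}\label{eq:good}
\|v-\bar H(\theta,w)\|\le\varepsilon/\kappa^2
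\end{equation}
holds at the start of every pass through the inner loop, for as long as $(\theta,w)$ has stayed in $X$.

\begin{lemma}\label{lem:noise}
A cycle with index $i\ge3$ and $\kappa_i\ge\kappa_*$ is good with probability at least $1-i^{-4}$, conditionally on the past.
\end{lemma}

\begin{proof}
Stop the cycle as soon as a point $(\theta^+,w^+)\notin X$ is proposed. To the first batch, of size $n=N$, attach $\psi=H(\theta,0,\cdot)$. To a later batch, of size $n=\lceil Nl\rceil$, attach
\[
\psi=\frac Nn\big(H(\theta^+,w^+,\cdot)-H(\theta,w,\cdot)\big).
\]
In both cases $\sup\|\psi\|\le K_0$, and $\psi$ and $n$ are known when the batch begins. By telescoping, $N(v-\bar H(\theta,w))$ is the sum over the completed batches of $\sum_{j=1}^n(\psi(o_j)-\nu\psi)$. Here $o_1,\dots,o_n$ are the transitions of the batch.

Put $u_a=\sum_{j=1}^a(P^j\psi-\nu\psi)$, with $u_0=0$. Applying Assumption~\ref{as:chain} to inner products with unit vectors gives $\|u_a\|\le K_0^2$. The conditional expectation of the batch sum, given everything up to $o_j$, is
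\[
\sum_{a\le j}(\psi(o_a)-\nu\psi)+u_{n-j}(o_j),\qquad 1\le j\le n.
\]
For $j=1$ this has norm at most $3K_0^2$, and hence so does the conditional expectation before the batch begins. The increments for $j\ge2$ have norm at most $2K_0+2K_0^2\le4K_0^2$. The first increment is the centered version of $\psi(o_1)+u_{n-1}(o_1)$, so it obeys the same bound. Thus each batch sum is a term of norm at most $3K_0^2$ plus $n$ martingale increments of norm at most $4K_0^2$.

Every step has length $l\ge\varepsilon/\kappa^2\ge\kappa/\sqrt N$, so $\lceil Nl\rceil\le2Nl$. The steps that are followed by a batch have total length at most $\kappa$. The cycle therefore has at most $1+\sqrt N$ batches and reads at most $3\kappa N$ transitions. The terms outside the martingale contribute at most $6K_0^2\sqrt N\le x:=\frac\kappa2\sqrt{N\log i}$.

A Euclidean martingale that starts at zero and has $n$ increments of norm at most $c$ reaches norm $x$ with probability at most $2\exp(-x^2/(2nc^2))$ \citep[Theorem 3.5]{pinelis}. For the concatenated increments, padded with zeros, this probability is at most
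\[
2\exp\Big(-\frac{\kappa\log i}{384K_0^4}\Big)\le2i^{-5}\le i^{-4}.
\]
Outside this event the error is at most $2x/N=\varepsilon/\kappa^2$.
\end{proof}

\begin{lemma}\label{lem:cycle}
In a good cycle all points stay in $X$, and the following hold.
\begin{enumerate}
\item[(1)] Every $\theta$-step satisfies
\begin{equation}\label{eq:step}
\begin{gathered}
N^{-1/2}\le q\le2K_0,\qquad l\le q,\\
\sigma(\theta^+)\le2q,\qquad U(\theta)-U(\theta^+)\ge\tfrac12ql.
\end{gathered}
\end{equation}
\item[(2)] If the cycle returns $(\theta',v_\ell)$, then $\sigma(\theta')\le2\varepsilon$, and each of $\|\theta'-\theta\|$, $|U(\theta')-U(\theta)|$ and $|v_\ell-U(\theta')|$ is at most $\varepsilon$.
\item[(3)] Let $L$ be the total length of the $\theta$-steps of the cycle. The cycle reads at most $11K_0^3N(1+L)$ transitions. If it does not return, then $L\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
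Write $y=\|w-w(\theta)\|$, and $y^+$ for its value after a step. We show by induction that $y\le\max(R,1)$. This keeps the point in $X$, so that \eqref{eq:good} applies. Initially $y\le R$.

Consider a $w$-step. The error in \eqref{eq:good} is at most $\|v_f\|/\kappa=l$. By \eqref{eq:mean}, $K_0y\ge\|\bar f\|\ge\|v_f\|/2=\kappa l/2$. Since $K_0^{-1}I\preceq A_\theta+\lambda I\preceq\kappa I$,
\begin{equation}\label{eq:w}
y^+\le\Big(1-\frac1{K_0\kappa}\Big)y+\frac l\kappa\le y-\frac l{2K_0^2}+\frac l\kappa\le y-\frac l{4K_0^2}.
\end{equation}

In the other two cases put $\bar q=\max(q,\varepsilon)$. Then $\|\bar f\|\le2\bar q/\kappa$, so $y\le2K_0\bar q/\kappa$. By \eqref{eq:mean} and \eqref{eq:good},
\begin{equation}\label{eq:err}
\|v_g+\nabla U(\theta)\|\le3K_0^2\bar q/\kappa,\qquad |v_\ell-U(\theta)|\le3K_0^2\bar q/\kappa.
\end{equation}
The definition of the projection gives $v_g-\kappa(\theta'-\theta)\in N_C(\theta')$. Hence
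\[
\sigma(\theta')\le\|\nabla U(\theta')+v_g\|+q\le5K_0^2\bar q/\kappa+q\le2\bar q.
\]
At a return, $\bar q=\varepsilon$ and $\|\theta'-\theta\|\le\varepsilon/\kappa$. As $U$ is $K_0$-Lipschitz, (2) follows.

At a $\theta$-step, $\bar q=q=\kappa l$ and $q>\varepsilon\ge N^{-1/2}$. The normal cone inclusion gives $v_g^T(\theta'-\theta)\ge\kappa l^2$. By \eqref{eq:err} and the Lipschitz bound on $\nabla U$,
\[
U(\theta')-U(\theta)\le-\kappa l^2+3K_0^2l^2+K_0^2l^2\le-\tfrac12ql.
\]
Also $q\le\|v_g\|\le K_0+q/2$, so $q\le2K_0$. This proves (1). Moreover,
\begin{equation}\label{eq:th}
y^+\le y+K_0l\le3K_0q/\kappa\le1,
\end{equation}
which completes the induction.

Sum \eqref{eq:w} and the first inequality of \eqref{eq:th} over the cycle. The $w$-steps have total length at most $4K_0^2(R+K_0L)$, so all steps together have length at most $5K_0^3(1+L)$. The number of transitions is at most $N$ plus $2N$ times this length. If the cycle does not return, the length exceeds $\kappa\ge10K_0^3$, which forces $L\ge1$.
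\end{proof}

\subsection{The length of the path}\label{app:len}

Finite length of analytic gradient trajectories goes back to {\L}ojasiewicz; see \citep{kurdyka,absil,josz} for extensions and discrete versions. We argue by counting near-critical values, in the manner of Yomdin's quantitative Sard theorem \citep{yomdin}, because this also covers smooth models.

\begin{lemma}\label{lem:len}
A sequence of consecutive steps in $C$ that starts at $\theta_0$ and satisfies \eqref{eq:step} has a total length $\Lambda$ that obeys Proposition~\ref{pr:call}(iii).
\end{lemma}

\begin{proof}
Summing the decreases of $U$ gives $\Lambda\le2\Delta\sqrt N\le2K_0\sqrt N$.

Let $\mathcal N(\xi)$ be the least number of intervals of length $\xi^2$ that cover
\[
\{U(\theta):\theta\in C,\ \sigma(\theta)\le\xi,\ U(\theta)\le U^*+\Delta\}.
\]
For $\xi$ an integer power of two, let $\Lambda_\xi$ be the total length of the steps with $\xi<q\le2\xi$. Only $\frac12N^{-1/2}\le\xi\le2K_0$ can occur. The values of $U$ at the ends of these steps lie in $\mathcal N(4\xi)$ intervals of length $16\xi^2$. Take the steps that end in one such interval. The first has length at most $2\xi$. Since $U$ decreases along the whole sequence, the others lower $U$ by at most $16\xi^2$ in total, so their total length is at most $32\xi$. Therefore
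\begin{equation}\label{eq:scale}
\Lambda_\xi\le\min\{34\,\xi\,\mathcal N(4\xi),\ 2\Delta/\xi\}.
\end{equation}
From here on $\xi\le8K_0$, and $K$ denotes constants that may change from line to line.

\emph{Analytic models.} Expectations of uniformly bounded holomorphic functions are holomorphic. So $A_\theta$, $b_\theta$ and $U$ are analytic near $C$. We use Theorem 3.1 of \citep{bdl}. It says that if a subanalytic function $\Psi$ has a closed domain on which it is continuous, then near each critical point $a$ there is $\vartheta<1$ such that $|\Psi-\Psi(a)|^\vartheta$ is at most a constant times the least norm of a limiting subgradient.

Apply this to the function equal to $U$ on $C$ and to $+\infty$ elsewhere, for which that least norm is $\sigma$. The function $\sigma$ is lower semicontinuous on $C$. Its zero set is therefore compact, and $\sigma$ is bounded away from zero outside any neighborhood of that set. A finite cover yields a finite set $V\ni U^*$ and $\vartheta_0\in[\frac12,1)$ with
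\[
\dist(U(\theta),V)\le K\sigma(\theta)^{1/\vartheta_0}\qquad(\theta\in C).
\]
This shows that \eqref{eq:loj} holds for some $\vartheta$. It also gives $\mathcal N(\xi)\le K\xi^{1/\vartheta_0-2}$. Hence $\Lambda_\xi\le K\xi^{1/\vartheta_0-1}$, and the geometric series gives $\Lambda\le K$.

If $\Delta\le\Delta_0$, then \eqref{eq:loj} gives $\Lambda_\xi\le K\xi^{1/\vartheta-1}$ in the same way. Use this for $\xi\le\Delta^\vartheta$, and use $\Lambda_\xi\le2\Delta/\xi$ for larger $\xi$. Both sums are at most $K\Delta^{1-\vartheta}$.

\emph{Smooth models.} Fix an integer $r\ge1$. Cover $C$ by $K\xi^{-d/r}$ balls of radius $\xi^{1/r}$ with centers in $C$. On the part of $C$ in one ball, the Taylor polynomial $Q$ of $U$ of degree $r$ satisfies $|U-Q|+\|\nabla U-\nabla Q\|\le K\xi$. So the points of that part with $\sigma\le\xi$ belong to
\[
Z=\{\theta\in C:\dist(-\nabla Q(\theta),N_C(\theta))\le K\xi\}.
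\]
By quantifier elimination, $Z$ is semialgebraic, and its complexity is bounded in terms of $r$ and $C$. A semialgebraic subset of a fixed ball with bounded complexity has a bounded number of connected components, and any two points of a component are joined within it by a semialgebraic curve of bounded length \citep[Chapter 4]{yomdin}.

Such a curve is piecewise $C^1$ and lies in $C$. Wherever it has a two-sided derivative, that derivative is orthogonal to $N_C$. Thus $Q$ changes along it by at most $K\xi$ per unit length. It follows that $Q(Z)$ is covered by $K$ intervals of length $K\xi$. The corresponding values of $U$ are then covered by $K/\xi$ intervals of length $\xi^2$. Summing over the balls gives $\mathcal N(\xi)\le K\xi^{-1-d/r}$. Now \eqref{eq:scale} gives $\Lambda\le KN^{d/(2r)}$, and $r$ was arbitrary.
\end{proof}

\subsection{Completion of the proof}

Every cycle is finite, because its steps have length at least $\varepsilon/\kappa^2$. By Lemma~\ref{lem:noise} and the Borel--Cantelli lemma, almost surely only finitely many cycles of a call fail to be good. By Lemma~\ref{lem:cycle}, a good cycle that does not return lowers $U$ by at least $\frac12N^{-1/2}$. Since $U$ is bounded, the call returns almost surely.

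If $\kappa_{i_0}\ge\kappa_*$, all cycles are good with probability at least $1-\sum_{i\ge i_0}i^{-4}\ge1-i_0^{-3}$. On this event, (i) follows from Lemma~\ref{lem:cycle}(1) and (2). Every cycle but the last has $L\ge1$. So there are at most $1+\Lambda$ cycles, and the sum of $1+L$ over them is at most $1+2\Lambda$. This gives (ii), and Lemma~\ref{lem:len} gives (iii). \qed

\section{Proof of Theorem \ref{th:main}}\label{app:main}

For large $k$, the probability that some call of stage $k$ violates Proposition~\ref{pr:call} is at most $k^{-3}+2^k2^{-3k}$. These numbers are summable. So almost surely the proposition applies to all calls of all late stages, and we work on this event.

In stage $k$ every cycle index is at most $2^k+2K_08^{k/2}$, and $N\ge2^k$. Since $\kappa_i=O(\log i)$, every threshold of the stage is $O(k^{7/2}2^{-k/2})$. For large $k$ it is thus at most $e_k:=2^{-k/3}$.

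\emph{Global optimality.} Fix a minimizer of $U$. By convexity of $C$, a uniform point lies within $1/k$ of it with probability at least $(k\operatorname{diam}C)^{-d}$ for large $k$. By the Borel--Cantelli lemma, almost surely every late stage has a restart with $U(\zeta)\le U^*+K_0/k$. By Proposition~\ref{pr:call}(i), this restart has $\hat U'\le U(\zeta)+2e_k$.

Let $\tilde\theta^k$ be the point held at the end of stage $k$. The stored estimate never increases during the restarts, so it ends at most $2^{-k/4}$ above $\hat U'$. It is also within $e_k$ of $U(\tilde\theta^k)$. Hence
\begin{equation}\label{eq:glob}
U(\tilde\theta^k)\le U^*+K_0/k+2^{-k/4}+3e_k.
\end{equation}
Since $U(\theta^{k+1})\le U(\tilde\theta^k)+e_{k+1}$, we get $U(\theta^k)\to U^*$. Continuity and compactness give the first claim of (a).

\emph{Stationarity.} Let $\Lambda_k$ and $\varepsilon_k$ be the path length and last threshold of the main call of stage $k$, and let $i_k$ be its last cycle index. By Proposition~\ref{pr:call}(ii) and (iii), the restarts of the stage read $O(2^k2^{3k/2})=O(8^k)$ transitions. So while $\theta^k$ is the latest published point,
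\begin{equation}\label{eq:time}
8^k\le t=O\Big(\sum_{j\le k+1}8^j(1+\Lambda_j)\Big).
\end{equation}
The finitely many early stages affect only the random constant. Each cycle of the main call reads at least $8^k\ge k$ transitions, so $i_k\le t$. Therefore
\begin{equation}\label{eq:sig}
\sigma(\theta_t)\le2\varepsilon_k\le2\kappa_t^3\,8^{-k/2}\sqrt{\log i_k}.
\end{equation}
In general $\Lambda_j=O(8^{j/2})$. Then \eqref{eq:time} gives $8^{-k/2}=O(t^{-1/3})$, which completes (a). For a smooth model, $\Lambda_j=O(8^{j\eta})$, so $8^{-k/2}=O(t^{-1/(2+2\eta)})$ for every $\eta>0$. This proves (b). For an analytic model, $\Lambda_j\le K$. Then $t=O(8^k)$ and $i_k\le k+K=O(\log t)$, so \eqref{eq:sig} gives $\sigma(\theta_t)=O(\rho_t)$.

\emph{The remaining claims of (c).} As $U(\theta^k)\to U^*$, inequality \eqref{eq:loj} eventually applies and gives
\[
U(\theta^k)-U^*=O(\varepsilon_k^{1/\vartheta}).
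\]
This is the stated bound on $J_\lambda$. It also shows that the main call returns $\hat U\le U^*+O(e_k)$, whereas every restart has $\hat U'\ge U^*-e_k$. Since $e_k=o(2^{-k/4})$, no restart is accepted in late stages.

The main call of stage $k+1$ therefore starts at $\theta^k$. Put $\beta=(1-\vartheta)/\vartheta\in(0,1]$. Proposition~\ref{pr:call}(i) and (iii) give
\[
\|\theta^{k+1}-\theta^k\|=O(\varepsilon_k^\beta+\varepsilon_{k+1}).
\]
Taking $K$ to be an integer, we have $\varepsilon_j\le\kappa_{j+K}^3\,8^{-j/2}\sqrt{\log(j+K)}$. The increments are thus summable, and $\theta^k$ converges to a minimizer $\theta_\infty$, with $\|\theta^k-\theta_\infty\|=O(\sum_{j\ge k}\varepsilon_j^\beta)$. The terms with $j+K\le t$ have $\kappa_{j+K}\le\kappa_t$ and sum to $O(\rho_t^\beta)$. The sum of the other terms is exponentially small in $t$. \qed

\section{Proof of Theorem \ref{th:sing}}

In stage $k$, Assumption~\ref{as:ns} holds with $\mu=\lambda_k\le1$. Then $R=O(\lambda_k^{-1})$, and $w(\cdot)$ is $O(\lambda_k^{-2})$-Lipschitz. Since $H$ is a polynomial of degree at most two in $w$, its supremum and Lipschitz constant on $X$ are $O(\lambda_k^{-2})$. We may therefore take $K_0=O(\lambda_k^{-2})$, which gives $\kappa_*=O((\log\log k)^8)$.

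Every call returns, because $\kappa_i\to\infty$. For large $k$, all cycles of stage $k$ have $\kappa_i\ge\log k\ge\kappa_*$. The derivation of \eqref{eq:glob} used only Proposition~\ref{pr:call}(i), (ii) and the bound $\Lambda\le2K_0\sqrt N$, and it remains valid for this slowly growing $K_0$. Almost surely, then,
\[
J_{\lambda_k}(\tilde\theta^k)\le\min_CJ_{\lambda_k}+o(1)\le\inf_CJ_0+o(1).
\]
For $0<\lambda'\le\lambda$ we have $A_\theta+\lambda'I\succeq\frac{\lambda'}{\lambda}(A_\theta+\lambda I)$, so $J_{\lambda'}\le\frac{\lambda}{\lambda'}J_\lambda$. As $\lambda_k/\lambda_{k+1}\to1$, Proposition~\ref{pr:call}(i) gives
\[
J_{\lambda_{k+1}}(\theta^{k+1})\le J_{\lambda_{k+1}}(\tilde\theta^k)+o(1)\le\inf_CJ_0+o(1).
\]
Let $\bar\theta$ be a limit point of $(\theta^k)$, and fix $\lambda>0$. The function $J_\lambda$ is continuous, and $J_\lambda\le J_{\lambda_k}$ for large $k$. Hence $J_\lambda(\bar\theta)\le\inf_CJ_0$. Exchanging two suprema in \eqref{eq:J} shows that $J_0=\sup_{\lambda>0}J_\lambda$. So $\bar\theta$ minimizes $J_0$, and compactness of $C$ finishes the proof. \qed

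\section{Proof of Theorem \ref{th:low}}

Let the states in $\{0,1\}$ be independent, with $\mathbb P(s_t=0)=p$ and $s_t'=s_{t+1}$. Take $\gamma=\frac13$, rewards $r_t=\frac23s_t$, atoms $(0,\frac12,1)$ and $C=[0,1]$. In both states let $F_\theta$ take the values $(0,\theta,1)$ at the atoms. Then $\phi_1=\phi_3=0$, $\phi_2=1$ and $\delta_2=\mathbf 1\{s=0\}-\theta$. So $A_\theta=1$, $J_0=(\theta-p)^2$ and $\sigma=|\theta-p|$ on all of $C$.

Draw $p$ uniformly from $(0,1)$. Put $n_k=101^k$ and $x_k=\frac1{10}\sqrt{(\log k)/n_k}$. Let $\mathcal F_k$ be generated by the first $n_k$ states and the internal randomness of the rule. The estimate $a_k=\theta_{n_k-1}$ is $\mathcal F_k$-measurable. Let $\bar p_k$ be the frequency of state $0$ among the first $n_k$ states, and let $Y_k$ be its frequency among the next $100n_k$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoe}
\mathbb P(|Y_k-p|>x_k\mid p,\mathcal F_k)\le2\exp(-200n_kx_k^2)=2k^{-2}.
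\end{equation}

Given $\mathcal F_k$, the density of $p$ at $u$ is proportional to $\exp(-n_k\mathrm{KL}(\bar p_k\|u))$, where the Bernoulli divergence satisfies
\[
2(u-\bar p_k)^2\le\mathrm{KL}(\bar p_k\|u)\le\frac{(u-\bar p_k)^2}{u(1-u)}.
\]
On $[\frac14,\frac34]$ the density is therefore at least $\sqrt{2n_k/\pi}\exp(-6n_k(u-\bar p_k)^2)$.

Suppose that $\bar p_k\in[0.3,0.7]$ and $k$ is large. One of the two intervals $\bar p_k\pm[3x_k,4x_k]$ is at distance at least $3x_k$ from $a_k$. Hence
\[
\mathbb P(|a_k-p|\ge3x_k\mid\mathcal F_k)\ge x_k\sqrt{2n_k/\pi}\;k^{-0.96}\ge1/k.
\]
By \eqref{eq:hoe}, the event $E_k=\{|a_k-Y_k|\ge2x_k\}\in\mathcal F_{k+1}$ then has conditional probability at least $1/(2k)$.

On $\{\frac13<p<\frac23\}$, almost surely $\bar p_k\in[0.3,0.7]$ for all large $k$. L\'evy's conditional Borel--Cantelli lemma shows that $E_k$ occurs infinitely often there. By \eqref{eq:hoe}, $|Y_k-p|\le x_k$ for all large $k$. Hence $|a_k-p|\ge x_k$ infinitely often. Since $\log k\sim\log\log n_k$, Fubini's theorem gives the claim. \qed

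\end{document}
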